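# A Square-Root Law for Iterated Target Extrapolation under Kernel Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

SWIFT (He et al., 2026) trains a denoiser on a target pushed away from a frozen weak guide. The trained model can guide another model, and so on. We determine, up to constants, how much training such a cascade can save. We use the model in which SWIFT was analyzed: population gradient flow at one noise level, one kernel for all runs, every run started from zero, and no guide trained longer than its student. We measure worst-case denoising error under a power-law spectral condition. If run $k$ may last up to $T_k$, with $1\le T_1\le\dots\le T_n$, the best cascade is worth ordinary training for time

$$\Theta\Big(\big(\sqrt{T_1}+\dots+\sqrt{T_n}\big)^2\Big).$$

In particular, $n$ equal runs with explicit nonnegative coefficients give a speedup of order $n$, with all guide training charged, and no schedule has a better order. If every guide is trained half as long as its student, and for at least unit time, the speedup stays bounded for any number of generations. The lower bound allows arbitrary real coefficients tuned to the problem. It follows from a Bernstein inequality for nested exponential sums.

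## 1 Introduction

A weak diffusion model can be used to improve a stronger one. Autoguidance extrapolates away from the weak model during sampling (Karras et al., 2024). SWIFT puts the extrapolation into the regression target and, in one ImageNet configuration, roughly halves the training cost (He et al., 2026). Its theory shows that, under kernel gradient flow, small positive extrapolation strengths beat ordinary training. That theorem treats a single guide, leaves its cost out, and gives no rate.

A SWIFT student is itself a denoiser, so the procedure can be repeated. This raises a question:

> *If each student guides the next, how much training can be saved by changing only the targets?*

In the same kernel model, the square roots of the training times add. Repetition can therefore give an unbounded speedup, but only if many generations receive substantial training.

Our **contributions** concern worst-case denoising error under a power-law spectral condition, with one kernel and nondecreasing training times.

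- **A lower bound for all coefficients.** Runs started from zero, with time limits $T_k\ge1$, are worth at most $C(\sum_k\sqrt{T_k})^2$ units of ordinary training. The constant does not depend on the number of runs (Theorem 1(a)).
- **A matching construction for every budget.** This order is attained for all nondecreasing time limits (Theorem 1(b)). For equal times, the coefficients have a closed form (Theorem 2).
- **A separation from warm starts.** Initializing each run at its guide can beat the bound by an unbounded factor (Proposition 4). The bound is therefore specific to restarting from zero.

## 2 Cascades of Frozen Guides

### 2.1 Preliminaries

Fix a noise level. Let $x_0$ be a square-integrable clean sample and $\tilde x$ its noisy version. Write $D^\star(\tilde x)=\mathbb E[x_0\mid\tilde x]$. The risk of a denoiser $D$ is

$$R(D)=\mathbb E\|D(\tilde x)-D^\star(\tilde x)\|^2.$$

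Let $L$ be the integral operator of a bounded positive-semidefinite kernel under the law of $\tilde x$. Consider a label with conditional mean $g$. Population gradient flow for squared loss solves $\dot d_s=-L(d_s-g)$ (He et al., 2026, Section 4), so

$$d_s=e^{-sL}d_0+(I-e^{-sL})g.\tag{1}$$

We scale time so that $\|L\|\le1$. One unit of time then corresponds to one stable gradient step.

### 2.2 Using Each Student as the Next Guide

A **cascade** has durations $0\le t_1\le\dots\le t_n$ and coefficients $\alpha_1,\dots,\alpha_n\in\mathbb R$. Put $D_0=0$. Run $k$ starts from zero and trains for time $t_k$ on the label

$$\boxed{\,y_k=x_0+\alpha_k\big(x_0-D_{k-1}(\tilde x)\big)\,}$$

Its output $D_k$ is then frozen. Only $D_n$ is used for sampling. SWIFT is the case $n=2$, $\alpha_1=0$.

Write $u_k(\kappa)=1-e^{-t_k\kappa}$. By (1), $D^\star-D_k=r_k(L)D^\star$, where the **residuals** satisfy

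$$r_0=1,\qquad r_k=1-u_k\,(1+\alpha_kr_{k-1}).\tag{2}$$

Let $\mu$ be the spectral measure of $D^\star$ for $L$. It gives each eigenvalue the squared norm of the corresponding component of $D^\star$. Then $R(D_k)=\int r_k^2\,d\mu$.

## 3 From Repeated Distillation to Accelerated Training

### 3.1 Comparison with Self-Distillation

A cascade is repeated self-distillation in which the teacher may receive a negative weight. Dang, Patil and Rinaldo (2026) study unconstrained weights for ridge regression. Pareek, Du and Oh (2024) and Lecoiu, Mukherjee and Sur (2026) show that repeated ridge distillation produces rich families of spectral filters, including statistically optimal ones. Our filter description follows theirs. Those results solve each round exactly and study statistical risk. Here the cost is training time, and each round has its own duration.

### 3.2 Comparison with Accelerated Optimization

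Jacobi polynomials give optimal rates for quadratic problems under power-law conditions (Brakhage, 1987; Velikanov and Yarotsky, 2024). We take our spectral condition from the latter paper. Theorem 2 realizes Brakhage's polynomials through labels alone.

The classical lower bound permits $B$ gradient steps to be worth order $B^2$ ordinary steps. Ours is much more restrictive when runs are long. Liu (2026) studies extrapolation between blocks of a continuing gradient run on convex objectives. That procedure is a warm-start method of the kind considered in Proposition 4.

### 3.3 Inequalities for Exponential Sums

The residual $r_n$ can contain $2^n$ exponentials. For such sums, Newman's (1976) derivative inequality gives a factor of order $2^n\sum_kt_k$. A single exponential $e^{-t\kappa}$ is close on $[0,1]$ to a polynomial of degree about $\sqrt t$ (Sachdeva and Vishnoi, 2014). This suggests our bound, but unrestricted coefficients can amplify any approximation error.

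We instead track the growth of the function between two ellipses, which is unaffected by rescaling. The resulting inequality resembles those for rational functions with prescribed poles (Borwein and Erdélyi, 1995, Chapter 7).

## 4 How Much SWIFT Can Help

**Assumption 1 (Power-law spectral condition).** All runs follow (1) with the same data law and the same operator $L$, with $\|L\|\le1$. For a fixed $\zeta>0$,

$$\mu([0,\kappa])\le\kappa^\zeta\qquad(0\le\kappa\le1).$$

"Worst case" refers to the problems satisfying this assumption. A **budget** is a sequence $1\le T_1\le\dots\le T_n$. A cascade **fits** the budget if $t_k\le T_k$ for every $k$.

**Theorem 1 (Square-root law).** *There are $c,C>0$, depending only on $\zeta$, such that the following holds for every budget. Let $\Lambda=\sum_k\sqrt{T_k}$.*

*(a) There is one denoising problem satisfying Assumption 1 on which every cascade that fits the budget has*

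$$R(D_n)\ge c\,\Lambda^{-2\zeta}.$$

*On the same problem, this bound holds for every cascade with $\sum_k\max(1,\sqrt{t_k})\le\Lambda$.*

*(b) There is one cascade, with real coefficients, that fits the budget and has*

$$R(D_n)\le C\,\Lambda^{-2\zeta}$$

*on every problem satisfying Assumption 1.*

The problem in (a) is fixed before the cascade is chosen. Tuning with full knowledge of the data and kernel therefore cannot beat the bound. The two parts are proved in Appendices A.3 and A.5.

For equal durations the construction is explicit.

**Theorem 2 (An explicit cascade).** *Let $\nu=\lfloor\zeta/2\rfloor+1$. Train $n$ runs for time $T\ge1$ each, with*

$$\alpha_k=\frac{(k-1)(2n-k+2\nu-1)}{(n-k+1)(n-k+2\nu+\frac12)}.\tag{3}$$

*Under Assumption 1, $R(D_n)\le C_\zeta(n^2T)^{-\zeta}$. Moreover, $|r_k|\le1$ on $[0,1]$ for every $k$, so no generation amplifies the initial error in any mode.*

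Taking $n=1$ in Theorems 1(a) and 2 shows that ordinary training for time $\tau\ge1$ has worst-case risk $\Theta(\tau^{-\zeta})$. In this sense, the best cascade is worth time $\Theta(\Lambda^2)$.

**Corollary 3 (Training cost).** *Under Assumption 1, the following hold with constants depending only on $\zeta$.*

*(i) Among cascades with $n$ runs and total time at most $B$, where $B\ge n$, the optimal worst-case risk is $\Theta((nB)^{-\zeta})$.*

*(ii) If $t_1\ge1$ and $t_{k-1}\le\rho\,t_k$ for all $k\ge2$, where $\rho<1$, the worst-case risk is at least $c(1-\sqrt\rho)^{2\zeta}t_n^{-\zeta}$.*

By (i), a speedup by a factor $s$ needs order $s$ generations. With $n\asymp B$, the exponent of the learning curve doubles. By (ii), repeating the half-duration ratio used by He et al. gives only a bounded gain in this model, even if the guides are free.

**A small example.** The gain is visible with few runs. Take the idealized flat spectrum $d\mu=d\kappa$ and three runs of length $T$, with coefficients $(0,1,5)$. As $T\to\infty$, the risk is asymptotic to

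$$\frac1T\int_0^1(1-u)(1-5u+5u^2)^2\,du=\frac1{12T}.$$

Ordinary training needs time $6T$ to match this, twice the cost of the whole cascade.

**The role of restarting.** The square-root law fails if runs inherit their initialization.

**Proposition 4 (Warm starts).** *Let $n\ge2$ and $T\ge4n$. Suppose run $k$ starts from $D_{k-1}$ instead of zero. With durations $(1,\dots,1,T)$, there are nonnegative coefficients for which $R(D_n)\le C_\zeta(nT)^{-\zeta}$ under Assumption 1.*

For $T=n^2$, warm starts are thus worth time of order at least $n^3$. The same budget has $\Lambda^2<4n^2$.

## 5 Conclusion

In the kernel model, a change of targets alone can achieve the accelerated exponent $2\zeta$. Each run started from zero contributes at most a constant times the square root of its time limit, and these contributions can all be collected together. For a fixed total cost and number of runs, equal durations are optimal up to a constant. Whether the equal-duration recipe helps when networks learn features is an empirical question that we have not tested.

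## References

- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.
- H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, 1987.
- H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565, 2026.
- Y. He et al. SWIFT: Self-guided weak-to-strong diffusion models via target extrapolation. arXiv:2610.25844, 2026.
- T. Karras et al. Guiding a diffusion model with a bad version of itself. NeurIPS, 2024.
- R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
- K. Liu. Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818, 2026.
- D. J. Newman. Derivative bounds for Müntz polynomials. *J. Approx. Theory* 18, 1976.
- D. Pareek, S. S. Du and S. Oh. Understanding the gains from repeated self-distillation. arXiv:2407.04600, 2024.
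- S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9, 2014.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. *JMLR*, 2024. arXiv:2202.00992.

## Appendix A. Proofs of the Square-Root Law

We first describe the possible residuals. We then prove a Bernstein inequality and deduce the lower bound. The constructions follow, first for equal durations and then for arbitrary budgets.

Throughout, $\nu=\lfloor\zeta/2\rfloor+1$. Positive constants $c,C$ may change from line to line and depend at most on $\zeta$.

### A.1 Residual functions

Define the real linear spaces

$$V_0=\mathbb R,\qquad V_k=\mathbb R+u_kV_{k-1}.$$

**Lemma A.1.**

*(i) Every residual satisfies $r_n\in V_n$ and $r_n(0)=1$. Conversely, every $f\in V_n$ with $f(0)=1$ is a uniform limit on $[0,1]$ of residuals with the same durations.*

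*(ii) If $|r_n(\kappa)|\le C(1+\tau\kappa)^{-\nu}$ on $[0,1]$, then $R(D_n)\le C'\tau^{-\zeta}$ under Assumption 1.*

*(iii) For $\xi=1-e^{-t\kappa}$ and $s,t,\kappa\ge0$,*

$$(1-\xi)(1+s^2\xi)^{-\nu}\le C(1+s^2t\kappa)^{-\nu}.$$

*Proof.* (i) The first claim follows from (2). For the converse, write $f=1-u_n(1+h)$ with $h\in V_{n-1}$. After adding an arbitrarily small constant to $h$, we may assume $h(0)\ne0$. Set $\alpha_n=h(0)$ and apply induction to $h/h(0)$.

(ii) By Fubini's theorem and $2\nu>\zeta$,

$$\int(1+\tau\kappa)^{-2\nu}d\mu=\int_0^\infty\frac{2\nu\tau\,\mu([0,s])}{(1+\tau s)^{2\nu+1}}\,ds\le C\tau^{-\zeta}.$$

(iii) Since $t\kappa\le(1+t\kappa)\xi$, we have $1+s^2t\kappa\le(1+t\kappa)(1+s^2\xi)$. The function $e^{-t\kappa}(1+t\kappa)^\nu$ is bounded. ∎

### A.2 A Bernstein inequality for cascades

**Theorem A.2.** *Let $0<t_1\le\dots\le t_n$. Let $M\ge0$ be an integer with $2^M\ge\sum_k\max(1,\sqrt{t_k})$. For $f\in V_n$, put*

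$$\Psi(v)=\frac{f(\sin^2v)}{1+4^M\sin^2v}.$$

*Then $\sup_{\mathbb R}|\Psi'|\le C_*2^M\sup_{\mathbb R}|\Psi|$, where $C_*\ge1$ is an absolute constant.*

*Proof.* Let $E_y=\{\sin^2v:|\operatorname{Im}v|\le y\}$, a filled ellipse with foci $0$ and $1$. Write $\|g\|_y=\max_{E_y}|g|$.

For $g$ holomorphic near $E_y$, the function $g(\sin^2v)$ is even and periodic. Hence $\|g\|_y$ is attained on $\partial E_y=\{\sin^2v:\operatorname{Im}v=y\}$. By Hadamard's three-lines theorem, $\log\|g\|_y$ is convex in $y$.

For integers $m\ge0$, set

$$y_m=2^{-m-1},\qquad\omega_m(x)=(1+4^mx)^{-1}.$$

If $x=\sin^2(a+ib)$, then $|x|=\sin^2a+\sinh^2b$ and $\operatorname{Re}x\ge|x|-2\sinh^2b$. Also $4^m\sinh^2y_m\le\sinh^2\frac12<\frac13$. Thus $z=4^mx$ satisfies

$$\operatorname{Re}z\ge\max(-\tfrac13,|z|-1)\ \text{ on }E_{y_m},\qquad|z|\ge\tfrac1{16}\ \text{ on }\partial E_{y_m/2}.\tag{A.1}$$

In particular, $\|\omega_m\|_{y_m}\le2$. Define the growth index

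$$I_m(f)=\log\frac{\|\omega_mf\|_{y_m}}{\|\omega_mf\|_{y_m/2}}\ge0,\qquad I_m(0)=0.$$

**Adding a run.** The *level* of $t>0$ is the least $m\ge0$ with $t\le4^m$. Let $t$ have level $m$, and put $u=1-e^{-tx}$. We claim that

$$I_m(a+uf)\le I_m(f)+C\tag{A.2}$$

for every constant $a$ and entire function $f$.

On the region $\operatorname{Re}Y\ge|Y|-1$, we have $|1-e^{-Y}|\asymp\min(1,|Y|)$. Indeed, the only zero there is the simple zero at $0$, and the function tends to $1$ at infinity. By (A.1), $Y=tx$ lies in this region for $x\in E_{y_m}$. If $m\ge1$, then $t>4^{m-1}$. If $m=0$, then $|x|\le2$ on $E_{y_0}$. In either case, (A.1) gives

$$\|u\|_{y_m}\le C\min_{\partial E_{y_m/2}}|u|.$$

Put $g=a+uf$, and abbreviate $\omega=\omega_m$ and $y=y_m$. Since $u(0)=0$, we have $|a|=|g(0)|\le\|\omega g\|_{y/2}$. Therefore

$$\Big(\min_{\partial E_{y/2}}|u|\Big)\|\omega f\|_{y/2}\le\|\omega g-a\omega\|_{y/2}\le3\|\omega g\|_{y/2}.$$

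It follows that

$$\|\omega g\|_y\le2|a|+\|u\|_y\,e^{I_m(f)}\|\omega f\|_{y/2}\le\big(2+Ce^{I_m(f)}\big)\|\omega g\|_{y/2}.$$

This proves (A.2).

**Raising the level.** On $E_{y_{m+1}}$, the ratio $\omega_{m+1}/\omega_m$ equals $\frac14+\frac34\omega_{m+1}$. Its modulus lies in $[\frac14,2]$, because $\operatorname{Re}\omega_{m+1}>0$ and $|\omega_{m+1}|\le2$. Combining this with convexity gives

$$I_{m+1}(f)\le\log\frac{\|\omega_mf\|_{y_m/2}}{\|\omega_mf\|_{y_m/4}}+C\le\tfrac12I_m(f)+C.\tag{A.3}$$

**Summing the increments.** The levels $m_k$ of the durations are nondecreasing and at most $M$. They satisfy $2^{m_k}\le2\max(1,\sqrt{t_k})$.

Build $f\in V_n$ from a constant, whose index at level $0$ is at most $\log2$. Before adding run $k$, raise the level to $m_k$. After the last run, raise it to $M$. By (A.2) and (A.3), each operation at level $m$ increases $2^mI_m$ by at most $C2^m$. Hence

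$$2^MI_M(f)\le C\sum_k2^{m_k}+C\sum_{m\le M}2^m\le C2^M.$$

So $I_M(f)\le C$. By convexity,

$$\|\omega_Mf\|_{y_M}\le e^{2I_M(f)}\|\omega_Mf\|_0.$$

Thus $|\Psi|\le C\sup_{\mathbb R}|\Psi|$ on the strip $|\operatorname{Im}v|\le2^{-M-1}$. Cauchy's estimate completes the proof. ∎

### A.3 Proof of Theorem 1(a)

The argument applies to any real $\Lambda\ge1$. Choose $M$ with $\Lambda\le2^M<2\Lambda$, and let $N=\lceil\pi C_*2^M\rceil$. For $1\le j\le N$, put

$$v_j=\frac{j\pi}{2N},\qquad\kappa_j=\sin^2v_j,\qquad\mu_j=\frac{j^{2\zeta}-(j-1)^{2\zeta}}{N^{2\zeta}}.$$

Since $\kappa_j\ge(j/N)^2$, the probability measure $\mu=\sum_j\mu_j\delta_{\kappa_j}$ satisfies the spectral condition.

To realize it, let $x_0=\pm\beta$ with equal probability and add standard Gaussian noise. Then $D^\star(x)=\beta\tanh(\beta x)$. Choose $\beta$ so that $D^\star$ has $L^2$ norm one. Its first $N$ powers are bounded and linearly independent. Their span has an orthonormal basis $\psi_1,\dots,\psi_N$ in which $D^\star=\sum_j\sqrt{\mu_j}\,\psi_j$. The bounded kernel $\sum_j\kappa_j\psi_j(x)\psi_j(x')$ gives the required $\mu$.

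Take any cascade with $\sum_k\max(1,\sqrt{t_k})\le\Lambda$. Runs of duration zero come first and output zero, so we delete them. Apply Theorem A.2 to $f=r_n$.

The maximum of $|\Psi|$ is at least $\Psi(0)=1$ and is attained in $[0,\pi/2]$. Some $v_j$ lies within $\pi/(2N)\le1/(2C_*2^M)$ of a maximizer, so $|\Psi(v_j)|\ge\frac12$. Consequently,

$$|r_n(\kappa_j)|\ge\tfrac12\,4^M(j/N)^2\ge cj^2.$$

Since $\mu_j\ge\min(1,2\zeta)\,j^{-1}N^{-2\zeta}$, we obtain

$$R(D_n)\ge\mu_j\,r_n(\kappa_j)^2\ge c\Lambda^{-2\zeta}.\qquad∎$$

### A.4 Equal durations and warm starts

Consider the normalized Jacobi polynomial

$$Q(u)=\frac{P_{n-1}^{(2\nu-\frac12,-\frac12)}(1-2u)}{P_{n-1}^{(2\nu-\frac12,-\frac12)}(1)}={}_2F_1\big(1-n,\,n+2\nu-1;\,2\nu+\tfrac12;\,u\big).$$

Its zeros lie in $(0,1)$. For $0\le u\le1$ and $0\le j<n$, the classical Jacobi estimates give

$$|Q(u)|\le C(1+n^2u)^{-\nu},\qquad|Q^{(j)}(u)|\le|Q^{(j)}(0)|.\tag{A.4}$$

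The first is Szegő (1975, Theorem 7.32.2), applied at both endpoints. The second is his Theorem 7.32.1, since differentiation raises both Jacobi parameters by one.

*Proof of Theorem 2.* Put $u=1-e^{-T\kappa}$. Since $\alpha_1=0$, recursion (2) gives $r_k=(1-u)Q_k(u)$, where

$$Q_1=1,\qquad Q_k=1-\alpha_kuQ_{k-1}.$$

The ratio of the coefficients of $u^{j+1}$ and $u^j$ in $Q_n$ is $-\alpha_{n-j}$. By (3), this is also the ratio in the hypergeometric series. Hence $Q_n=Q$. The risk bound follows from (A.4) and Lemma A.1(ii) and (iii).

For $1\le j<n$, the polynomial $Q_{n-j}$ is the tail of $Q$ from degree $j$ onward, divided by its first term. Taylor's formula gives

$$Q_{n-j}(u)=j\int_0^1(1-s)^{j-1}\frac{Q^{(j)}(su)}{Q^{(j)}(0)}\,ds.$$

By (A.4), every $Q_k$ has modulus at most one on $[0,1]$. ∎

*Proof of Corollary 3.* In (i), Cauchy–Schwarz gives

$$\sum_k\max(1,\sqrt{t_k})\le n+\sqrt{nB}\le2\sqrt{nB}.$$

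Apply Appendix A.3 with $\Lambda=2\sqrt{nB}$, and Theorem 2 with $T=B/n$. In (ii), apply Appendix A.3 with $\Lambda=\sqrt{t_n}/(1-\sqrt\rho)$. ∎

*Proof of Proposition 4.* With warm starts, (1) gives $r_k=(1-(1+\alpha_k)u_k)r_{k-1}$. We use the classical device of choosing step sizes from the zeros of a polynomial.

Let $z_1,\dots,z_{n-1}$ be the zeros of $Q$. Set $1+\alpha_k=T/(4nz_k)>1$ for $k<n$, and $\alpha_n=0$. Then

$$r_n=e^{-T\kappa}Q(s),\qquad s=\frac{T(1-e^{-\kappa})}{4n}\in\Big[\frac{T\kappa}{8n},\frac{T\kappa}{4n}\Big].$$

If $s\le1$, then (A.4) gives $|r_n|\le C(1+nT\kappa)^{-\nu}$.

If $s>1$, Chebyshev's growth bound for polynomials bounded by one on $[0,1]$ gives

$$|Q(s)|\le(4s)^{n-1}\le e^{2ns}\le e^{T\kappa/2}.$$

Here $T\kappa>n$, so again $|r_n|\le e^{-T\kappa/2}\le C(1+nT\kappa)^{-\nu}$. Apply Lemma A.1(ii). ∎

### A.5 Arbitrary budgets and proof of Theorem 1(b)

A general budget may spread $\Lambda$ over many time scales. We first select a convenient set of runs. We then construct the desired function in an auxiliary polynomial space and transfer it to the cascade space.

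Let $A\ge2\pi\nu$ be a large constant, fixed at the end. Until then, $c$ and $C$ do not depend on $A$.

**Selecting the runs.** A *graded schedule* consists of blocks $b=0,\dots,J$. Block $b$ has $n_b\ge1$ runs of duration $p_bt$, where $1=p_0<\dots<p_J$ are powers of $16$. Define

$$S_b=\sum_{l\le b}n_l\sqrt{p_l},\qquad X_b=\frac{S_{b-1}}{\sqrt{p_b}}\quad(b\ge1).$$

We require $X_b\ge An_b$ for every $b\ge1$. This implies

$$S_b\le2S_{b-1},\qquad X_{b+1}\le\tfrac12X_b,\qquad\sum_{l\ge b}X_l\le2X_b.\tag{A.5}$$

**Lemma A.3.** *For every budget, some graded schedule with $t\ge1$ and $S_J\sqrt t\ge\Lambda/(30A)$ fits it, after padding with initial runs of duration zero.*

*Proof.* Round each $T_k$ down to a power of $16$. The sum of square roots remains at least $\Lambda/4$.

Process the groups of equal duration in increasing order. Maintain a list of selected runs, initially empty, and let $S$ be the sum of the square roots of their durations. For a group of $m$ runs of duration $\lambda$, proceed as follows.

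- If $m\sqrt\lambda>2S$, replace the list by this group.
- Otherwise, append $\lfloor m/(2A)\rfloor$ of its runs.

The list is always graded. In either case $S$ does not decrease, grows by at least $m\sqrt\lambda/(2A)-\sqrt\lambda$, and ends at least $\sqrt\lambda/2$.

The sum of $\sqrt\lambda$ over the groups is at most $\frac43\sqrt{\lambda_{\max}}$. The final $S$ therefore satisfies $S+\frac83S\ge\Lambda/(8A)$, which gives the bound. Put the selected runs in the last slots. They fit because the budget is nondecreasing. ∎

If $J=0$, Theorem 2 finishes the proof. Assume $J\ge1$, and number the selected runs $1,\dots,N$. Let run $k$ have duration $q_kt$, and put $s_k=\sum_{j\le k}\sqrt{q_j}$. For $k$ in block $b\ge1$,

$$X_b\sqrt{p_b}\le s_k\le2X_b\sqrt{p_b}.\tag{A.6}$$

**The auxiliary spaces.** Use the variable $\xi=1-e^{-t\kappa}$, in which $u_j=1-(1-\xi)^{q_j}$ is a polynomial. Define

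$$G_k=\prod_{j\le k}\frac{u_j}{q_j\xi},\qquad W_k=\{G_kh:\ h\in\mathbb R[\xi],\ \deg h\le k\}.$$

Then $W_{n_0}=V_{n_0}$, and

$$\{F\in W_k:F(0)=0\}=u_kW_{k-1}.\tag{A.7}$$

The space $W_k$ need not contain the constants. We will show that it approximates them very well.

Put $w^2=\xi/(1-\xi)$, so that real $w$ corresponds to $\xi\in[0,1)$. Let

$$g_j=\frac{u_j}{q_jw^2}=\frac1{q_j}\sum_{l=1}^{q_j}(1-\xi)^l.$$

The elements of $W_k$ are exactly the functions $P(w)\prod_{j\le k}g_j$, with $P$ a real even polynomial of degree at most $2k$. We have

$$g_j=1+O(q_j|\xi|)\qquad\text{when }q_j|\xi|\le\tfrac12,\tag{A.8}$$

and, for real $w$,

$$\frac1{1+q_jw^2}\le g_j\le\frac1{1+\frac{q_j+1}2w^2}.\tag{A.9}$$

The left inequality follows from Bernoulli's inequality. With $1+w^2=e^{2y}$, the right one becomes $q_j\coth(q_jy)\ge\coth y$. This holds because $y\coth y$ is increasing.

**Lemma A.4 (Growth near zero).** *If $F\in W_k$ and $q_k|\xi|\le\frac12$, then*

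$$|F(\xi)|\le e^{Cs_k\sqrt{|\xi|}}\max_{[0,1]}|F|.$$

*Proof.* Write $F=P\prod_jg_j$. The rational function $P(w)/\prod_j(1-i\sqrt{q_j}\,w)^2$ is bounded and holomorphic in the upper half-plane. By (A.9), its modulus on $\mathbb R$ is at most $\max_{[0,1]}|F|$.

The maximum principle and the evenness of $P$ give $|P(w)|\le e^{2s_k|w|}\max_{[0,1]}|F|$ for all $w$. Now use $|w|\le\sqrt{2|\xi|}$ and (A.8). ∎

**Lemma A.5 (A peak and an approximate constant).** *There is an absolute $c_0>0$ such that the following holds for large $A$. For each run $k$ in a block $b\ge1$, there are polynomials $\Phi_k$ and $e_k$ with*

$$\Phi_k\in W_k,\qquad1-e_k\in W_k,\qquad\Phi_k(0)=1,\qquad e_k(0)=0,$$

*and*

$$|\Phi_k|\le C(1-\xi)(1+s_k^2\xi)^{-\nu}\quad\text{on }[0,1],\tag{A.10}$$

$$|e_k|\le Ce^{-cX_b}|\Phi_k|\quad\text{on }[0,1]\cup\{|\xi|\le c_0/(2p_b)\}.\tag{A.11}$$

*Proof.* **Step 1: the peak.** We adapt the Bernstein–Szegő construction of weighted Chebyshev polynomials. Put $a_j=\sqrt{(q_j+1)/2}$ and

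$$\theta_j(w)=g_j(1-ia_jw)^2,\qquad\Theta=\prod_{j\le k}\theta_j,\qquad H=\tfrac12\big(\Theta(w)+\Theta(-w)\big).$$

As a function of $\xi$, $H$ belongs to $W_k$ and $H(0)=1$. By (A.9), $|H|\le1$ on $[0,1]$.

For real $w$, we have $H=|\Theta|\cos\varphi$, where $\varphi(w)=2\sum_j\arctan(a_jw)$. For $0\le w\le q_k^{-1/2}$,

$$s_kw\le\varphi(w)\le2s_kw.$$

Since $s_k/\sqrt{q_k}\ge A\ge2\pi\nu$, the phase takes the values $(i-\frac12)\pi$, for $1\le i\le\nu$, at points of $[\pi/(4s_k),\pi\nu/s_k]$. These give zeros $\xi_1<\dots<\xi_\nu$ of $H$, with $\xi_i\asymp s_k^{-2}$ and $2q_k\xi_\nu\le\frac12$. Define

$$\Phi_k=\frac{(1-\xi)H}{\prod_{i\le\nu}(1-\xi/\xi_i)}.$$

This belongs to $W_k$, because $G_k>0$ on $[0,1]$ and $\nu\ge1$.

For $\xi\ge2\xi_\nu$, (A.10) follows from $|H|\le1$. On the circle $|\xi|=2\xi_\nu$, Lemma A.4 gives $|H|\le C$, and the denominator has modulus at least one. The maximum principle gives (A.10) for the remaining $\xi$.

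**Step 2: a lower bound on a contour.** Let

$$\Sigma=\{|\eta|\le\tfrac32,\ |\arg\eta|\le\tfrac\pi6\},\qquad\Delta=\{|\eta|\le c_0/p_b\},\qquad\Gamma=\partial(\Sigma\cup\Delta).$$

On $\Sigma$,

$$|1-\eta|^2\le1-(\sqrt3-\tfrac32)|\eta|\le e^{-|\eta|/5}.\tag{A.12}$$

By (A.12) and (A.8), $G_k$ has no zeros in $\Sigma\cup\Delta$ when $c_0$ is small.

Fix $\eta\in\Gamma$. Then $\frac12\le|1-\eta|\le\frac52$. The quantity $|\arg(\eta/(1-\eta))|$ is the sum of the angles at $0$ and $1$ of the triangle with vertices $0,1,\eta$, so it is at least $\pi/6$. The corresponding root $w$ in the upper half-plane therefore satisfies

$$\operatorname{Im}w\asymp|w|\asymp\sqrt{|\eta|}.$$

Call a run $j\le k$ *long* if $q_j>1$ and $q_j|\eta|\ge c_0$, and *short* otherwise. The identity

$$|1-ia_jw|^2-|1+ia_jw|^2=4a_j\operatorname{Im}w$$

gives $|\theta_j(-w)|\le|\theta_j(w)|$ for every run. Short runs satisfy the stronger bounds

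$$|\theta_j(-w)|\le e^{-c\sqrt{q_j|\eta|}}|\theta_j(w)|,\qquad|\theta_j(w)|\ge e^{c\sqrt{q_j|\eta|}}.\tag{A.13}$$

The first follows from the same identity, since $|a_jw|\le C$. If $q_j=1$, the second follows from $\theta_j(-w)=1/\theta_j(w)$. Otherwise, (A.8) gives

$$|\theta_j(w)|\ge(1-Cq_j|\eta|)(1+2a_j\operatorname{Im}w),$$

which suffices when $c_0$ is small. We now fix $c_0$.

For a long run, $|1-ia_jw|\ge a_j|w|$ gives $|\theta_j(w)|\ge|u_j(\eta)|/2\ge c$. The last step uses (A.12) on $\Sigma$ and (A.8) on $\partial\Delta$.

Run $k$ is long. Let $l\in[1,b]$ be the first long block, and put

$$Y=S_{l-1}\sqrt{|\eta|}=X_l\sqrt{p_l|\eta|}\ge\sqrt{c_0}\,X_l.$$

By (A.5), there are at most $2X_l/A\le CY/A$ long runs. Multiplying the estimates gives, for large $A$,

$$|H(\eta)|\ge\tfrac12(1-e^{-cY})\,e^{cY-CY/A}\ge\tfrac14e^{cY/2}.$$

Set $Z=X_b(p_b|\eta|)^{1/4}$. Since $S_{b-1}\le2^{b-l}S_{l-1}\le(p_b/p_l)^{1/4}S_{l-1}$, we have

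$$Y\ge(p_l|\eta|)^{1/4}Z\ge c_0^{1/4}Z.$$

By (A.6), $s_k^2|\eta|\le4Z^4$. The denominator of $\Phi_k$ thus has modulus at most $C(1+Z^4)^\nu$, and $|\Phi_k(\eta)|\ge ce^{cZ}$.

On $\Gamma$ we have $Z\ge c_0^{1/4}X_b$. The contour consists of two circular arcs centered at zero and two radial segments. On the segments, $|d\eta|/|\eta|=4|dZ|/Z$. Hence

$$\oint_\Gamma\frac{|d\eta|}{|\eta\,\Phi_k(\eta)|}\le Ce^{-cX_b}.\tag{A.14}$$

**Step 3: Hermite's interpolation formula.** The polynomial $\Pi=\xi\Phi_k/G_k$ has degree at most $k+1$. Therefore

$$h(\xi)=\frac1{2\pi i}\oint_\Gamma\frac{\Pi(\eta)-\Pi(\xi)}{\eta-\xi}\,\frac{d\eta}{\Pi(\eta)G_k(\eta)}$$

is a polynomial of degree at most $k$. It is real by symmetry. Set $e_k=1-G_kh$. Since $1/G_k$ is holomorphic on and inside $\Gamma$, Cauchy's formula gives, for $\xi$ inside $\Gamma$,

$$e_k(\xi)=\frac{\Phi_k(\xi)}{2\pi i}\oint_\Gamma\frac{\xi}{\eta-\xi}\,\frac{d\eta}{\eta\,\Phi_k(\eta)}.$$

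In particular, $e_k(0)=0$. For the points $\xi$ in (A.11) and $\eta\in\Gamma$, we have $|\xi|\le2|\eta-\xi|$. Now (A.14) proves (A.11). ∎

*Proof of Theorem 1(b).* Start with $F_N=\Phi_N$. For $k=N,\dots,n_0+1$, define

$$F_{k-1}=\frac{F_k-F_k(0)(1-e_k)}{u_k}.$$

By (A.7), $F_{k-1}\in W_{k-1}$. Now rebuild the function with exact constants:

$$f_{n_0}=F_{n_0},\qquad f_k=F_k(0)+u_kf_{k-1}.$$

Then $f_N\in V_N$ and $f_N(0)=1$. Moreover, $f_k-F_k=F_k(0)e_k+u_k(f_{k-1}-F_{k-1})$. Since $0\le u_k\le1$ on $[0,1]$,

$$|f_N-\Phi_N|\le\sum_{k>n_0}|F_k(0)|\,|e_k|\quad\text{on }[0,1].\tag{A.15}$$

It remains to bound $F_k(0)$. For small $\delta>0$, let

$$\Omega_b=[0,1]\cup\{|\xi|\le\delta^2/p_b\}.$$

Let $k$ be in block $b\ge1$. By Lemma A.4 and (A.6), every $F\in W_k$ satisfies

$$\max_{\Omega_b}|F|\le e^{C\delta X_b}\max_{[0,1]}|F|.\tag{A.16}$$

Apply this to $\Phi_k$. By (A.10) and (A.11), $|e_k|\le1$ on $\Omega_b$ when $\delta$ is small and $A$ is large.

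By (A.8), $|u_k|\ge\delta^2/2$ on the circle $|\xi|=\delta^2/p_b$. The same bound holds on $[\delta^2/p_b,1]$ by monotonicity. The maximum principle gives

$$\max_{\Omega_b}|F_{k-1}|\le6\delta^{-2}\max_{\Omega_b}|F_k|.$$

Use (A.16) once on entering block $b$, and this inequality at most $n_b\le X_b/A$ times. The maximum on $[0,1]$ then grows within the block by a factor of at most $e^{\varepsilon X_b}$, where

$$\varepsilon=C\delta+A^{-1}\log(6\delta^{-2}).$$

By (A.5), $|F_k(0)|\le Ce^{2\varepsilon X_b}$.

Choose $\delta$ and then $A$ so that $2\varepsilon$ is at most half the constant $c$ in (A.11). Both choices depend only on $\zeta$. Then (A.10), (A.11) and (A.15) give

$$|f_N-\Phi_N|\le C(1-\xi)\sum_{b\ge1}n_b\,e^{-cX_b/2}(1+S_{b-1}^2\xi)^{-\nu}.$$

By (A.5), $S_J/S_{b-1}\le2^{J-b+1}\le X_b$. Also $n_b\le X_b$. Hence

$$|f_N|\le C(1-\xi)(1+S_J^2\xi)^{-\nu}\Big(1+\sum_{b\ge1}X_b^{2\nu+1}e^{-cX_b/2}\Big).$$

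The sum is bounded by a constant, because the $X_b$ are at least one and successive values differ by a factor of at least two.

Lemma A.1(iii) now gives $|f_N|\le C(1+S_J^2t\kappa)^{-\nu}$. By Lemma A.1(i), an actual residual satisfies this bound for $\kappa\in[0,1]$ with twice the constant. Lemmas A.1(ii) and A.3 then give risk at most $C\Lambda^{-2\zeta}$. The construction depends only on the budget and on $\zeta$. ∎

### A.6 Scope of the results

The results concern population denoising risk at one noise level and make no claim about FID. Cost means total training time. Evaluating one guide per step adds a constant factor.

The lower bound uses a common kernel, one frozen guide and one coefficient per run, and nondecreasing durations. It does not cover narrower guides with different kernels, and individual problems may allow larger gains than the worst case.

The constructions assume exact training. An error introduced in an early guide is multiplied by the later coefficients, whose product can be exponentially large in $n$. The coefficients are nonnegative in Theorem 2 and Proposition 4, but we do not prove this for the general construction in Theorem 1(b).
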